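# Lights out with the fewest presses is NP-complete on square grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first row of an $n\times n$ grid is a zero forcing set, so a solution of the lights out game with the fewest presses can be found by trying $2^n$ first rows. We ask whether this search can be avoided. We show that deciding whether a given state can be cleared within a given number of presses is NP-complete on square grids, even when $n+1$ is $1000$ times a power of two. Under the Exponential Time Hypothesis, the problem has no $2^{o(n/\log n)}$ time algorithm. For every fixed $\varepsilon>0$, it is also NP-hard to approximate the minimum on square grids within an additive error $n^{2-\varepsilon}$.

## 1 Introduction

In the lights out game, every cell of an $n\times n$ grid holds a light and a button. A button toggles its own light and those of the adjacent cells. Let $A_n$ be the matrix of this rule over $\mathbb F_2$. A set of presses $x$ clears a state $b$ exactly when $A_nx=b$, and we then call $x$ a solution. Write $\operatorname{opt}(b)$ for the smallest number of presses in a solution. See [9] for a survey of the game.

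Finding some solution is easy. Wang, Xu and Zhou [22] use the first row as a zero forcing set to compress the system into an $n\times n$ core matrix. They solve the game in $O(n^\omega\log n)$ time, where $\omega$ is the matrix multiplication exponent. The same zero forcing set gives an $O(2^nn^2)$ time algorithm for $\operatorname{opt}(b)$: each first row has at most one completion, and forcing finds it in $O(n^2)$ time. The core matrix tells us which first rows can be completed, but not which completion is the cheapest. Is there a fast way to find that one?

When the graph is part of the input, much is known. Sutner [19] proved that minimizing the number of presses is NP-hard; see also [2]. The problem remains hard on bipartite graphs and on planar graphs [4]. With all lights initially on, it is tractable on trees [6] and on graphs of bounded treewidth [18]. Approximation and parameterized algorithms are studied in [21, 16]. For square grids, Boyles [3] determines the largest value of $\operatorname{opt}(b)$ when the kernel has dimension two. We know of no earlier hardness result for the full grid, where only the state is available to encode an instance.

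Computing $\operatorname{opt}(b)$ is a nearest codeword problem for the fixed code $\ker A_n$. Bruck and Naor [5] showed that decoding can be hard for a specially constructed fixed family of codes. More recently, minimum-weight decoding was shown to be NP-hard for the color code [20, 12], using gadgets that can be switched locally. Such gadgets are unavailable here, because two solutions that agree on the first row agree everywhere.

**Our contribution.** We show that the exponential search is necessary under the Exponential Time Hypothesis (ETH), up to a logarithmic factor in the exponent.

**Theorem 1 (Main).** *Given a state $b$ of the $n\times n$ grid and an integer $\theta$, deciding whether $\operatorname{opt}(b)\le\theta$ is NP-complete. This holds even if $n+1=1000\cdot2^s$ for an integer $s$ and one solution is supplied with the input. Under ETH, the problem cannot be solved in $2^{o(n/\log n)}$ time.*

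We also prove hardness of additive approximation. Moreover, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-size data structure for the grid gives optimal solutions in polynomial time. Hardness necessarily depends on $n$, since the solution is unique whenever $A_n$ is invertible. We leave open the logarithmic gap in the exponent and the existence of a constant-factor approximation.

The proof has two parts. In Section 3 we allow blank cells, whose presses are not counted, and lay out a linear circuit along one row. In Section 4 we remove the blanks. The difficulty is that the circuit occupies only $O(n)$ cells, while all $n^2$ cells contribute to the cost. We pair up the unwanted cells so that their contributions cancel on a large subspace of the kernel, and we penalize solutions that leave this subspace.

## 2 Preliminaries

Let $[n]=\{1,\dots,n\}$. A *cell* is a point $(i,j)\in\mathbb Z^2$, in column $i$ and row $j$. Distances are measured in the maximum norm. We write $|x|$ for the number of ones in $x$.

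A *pattern* is a function $x:\mathbb Z^2\to\mathbb F_2$. Define the shifts $(Xx)(i,j)=x(i+1,j)$ and $(Yx)(i,j)=x(i,j+1)$, and put
$$S=X+X^{-1},\qquad T=Y+Y^{-1},\qquad P=1+S+T.$$
A pattern is *quiet* if $Px=0$. Laurent polynomials in $X,Y$ preserve quiet patterns, and on these patterns $S+T=1$.

If $s$ is a power of two, then $P^s=1+X^s+X^{-s}+Y^s+Y^{-s}$. Hence every quiet pattern satisfies
$$x(i,j)+x(i-s,j)+x(i+s,j)+x(i,j-s)+x(i,j+s)=0.\tag{1}$$
We call these five cells a *cross*. This use of the Frobenius identity goes back to Ledrappier [17].

By forcing, any values on two adjacent rows extend to a unique quiet pattern. The extension is described by the Fibonacci polynomials [10, 13]
$$f_0=0,\qquad f_1=1,\qquad f_{j+1}=(1+S)f_j+f_{j-1}.$$
If row $0$ is $p$ and row $1$ is $\rho$, then row $j\geq 1$ is $f_j\rho+f_{j-1}p$. The same holds in the downward direction. As a Laurent polynomial in $X$, $f_j$ has lowest term $X^{1-j}$ and highest term $X^{j-1}$. The recurrence shows that $f_j$ and $f_{j+1}$ are coprime.

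For an integer $N\ge2$, the *walls* are the rows and columns whose index is a multiple of $N$. Let $K_N$ be the space of quiet patterns that vanish on the walls and are invariant under reflection in every wall. These reflections fold the plane onto $[0,N]^2$. The folding map $\varphi$ replaces each coordinate by its distance to $2N\mathbb Z$, and it does not increase distances.

Restriction to $[N-1]^2$ identifies $K_N$ with $\ker A_{N-1}$. Indeed, the reflected extension of a kernel element is also quiet at a wall cell, because its two neighbors across the wall cancel. This is the standard tiling of kernel elements; see [3].

We need two facts about $K_N$. The first is in the spirit of the analysis of tori of side $5^a$ by Goshima and Yamagishi [11].

**Lemma 2.** *If $L$ is a power of two and $a\ge1$, then $K_{5^aL}=K_{5L}$.*

*Proof.* The inclusion $\supseteq$ is immediate. Let $M=5^a$, and let $\zeta$ be a primitive $M$th root of unity over $\mathbb F_2$. Since $2$ is a primitive root modulo $M$, the minimal polynomial of $\zeta$ is $\Phi(z)=\sum_{i=0}^4z^{iM/5}$.

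Suppose that $P(\zeta^e,\zeta^f)=0$. Reduce the exponents of $1+z^e+z^{-e}+z^f+z^{-f}$ modulo $M$. The result has an odd number of terms, at most five, and equals $g\Phi$ for some $g$ of degree less than $M/5$. This product has five times as many terms as $g$. So $g$ is a monomial, and $\{0,\pm e,\pm f\}$ is a coset of the subgroup of order five in $\mathbb Z/M$. The coset contains $0$, so $\zeta^{5e}=1$.

Since $M$ is odd, $\mathbb F_2[X,Y]/(X^M+1,Y^M+1)$ is a product of fields. We have shown that $X^5+1$ vanishes in every factor in which $P$ vanishes. Therefore
$$X^5+1\in(P,\;X^M+1,\;Y^M+1).$$
Raising this membership to the power $2L$ gives $X^{10L}+1\in(P,X^{2ML}+1,Y^{2ML}+1)$. The same holds for $Y^{10L}+1$.

Thus every $x\in K_{ML}$ has period $10L$ in each coordinate. It is even in each coordinate and vanishes on the lines of index $0$ and $ML$. As $ML\equiv5L\pmod{10L}$, it belongs to $K_{5L}$. ∎

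The second fact is that the walls impose no restriction inside the window
$$Q_L=\{(i,j):|i-2L|\le L/4,\ |j-L|\le L/4\}.$$

**Lemma 3.** *Let $L\ge4$ be a power of two. Every quiet pattern agrees on $Q_L$ with an element of $K_{5L}$.*

*Proof.* We first show that the first $4L$ entries of row $1$ can be prescribed freely in $K_{5L}$. Put
$$G_X=(S^2+S+1)^{2L}=X^{-4L}+X^{-2L}+1+X^{2L}+X^{4L},$$
and define $G_Y$ in the same way. An even sequence $\rho$ with $G_X\rho=0$ has period $10L$. It also has $\rho(5L)=0$, because the other four terms of $(G_X\rho)(5L)$ cancel in pairs.

Choose $\rho(1),\dots,\rho(4L)$ arbitrarily, and set $\rho(0)=0$ and $\rho(-i)=\rho(i)$. Then $(G_X\rho)(0)=0$, so the recurrence $G_X\rho=0$ extends these values to an even sequence on $\mathbb Z$.

Let $x$ be the quiet pattern whose row $0$ is zero and whose row $1$ is $\rho$. By uniqueness of forcing, $x$ is even in each coordinate and $G_Xx=0$. Column $0$ vanishes by induction on the row, since the horizontal neighbors of each of its cells cancel. On quiet patterns we have $S^2+S=T^2+T$, so $G_Yx=0$ as well. Applying the observation about even sequences to each row and column gives $x\in K_{5L}$.

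Now let $I=\{L+1,\dots,3L\}$. For $i\in I$ and $j\in\{L,L+1\}$, the value $x(i,j)$ is a linear form in $\rho(1),\dots,\rho(4L)$. Its coefficients are those of $X^if_j$. A dependency among these forms would give
$$gf_L+g'f_{L+1}=0,$$
where the exponents of $g$ and $g'$ lie in $I$. By coprimality, $f_{L+1}$ divides $g$. The extreme exponents of $f_{L+1}$ differ by $2L$, and those of a nonzero $g$ differ by less. Hence $g=g'=0$.

We can therefore prescribe $x$ arbitrarily on $I\times\{L,L+1\}$. These cells determine a quiet pattern on $Q_L$, since forcing loses only one column at each end per row. ∎

Finally, we use two known results.

- Deciding whether a graph with $h$ edges is 4-colorable is NP-complete, and under ETH it cannot be done in $2^{o(h)}$ time. This follows from the same statement for three colors [14; 8, Chapter 14] by deleting isolated vertices and adding a universal vertex.
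- Every permutation of $\{0,\dots,2^d-1\}$ is a product of $2d-1$ *stages*, computable in polynomial time [1]. A stage has an index $k<d$, and it swaps $\sigma$ with $\sigma+2^k$ for some set of numbers $\sigma$ whose $k$th bit is zero. Each index is used by at most two stages.

The second result is the Beneš network. It has been used for other ETH lower bounds that lose a logarithmic factor [7].

## 3 Encoding a graph through partial patterns

A *partial pattern* consists of a finite set of cells $U$ and a function $y:U\to\mathbb F_2$. Let $\operatorname{miss}(v)$ be the number of cells of $U$ at which a pattern $v$ differs from $y$. Let $d(U,y)$ be the minimum of $\operatorname{miss}(v)$ over all quiet $v$.

In this section we first introduce circuits whose gates can be checked by crosses. We then use them to show that computing $d(U,y)$ is hard. Throughout, $H$ is a graph with $h\ge2$ edges and no isolated vertices.

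### 3.1 Dyadic programs

A *dyadic program* is a finite set of integer positions, each of which is an *input*, a *zero* or a *gate*. A gate $m$ has a *scale* $s$, which is a power of two, and it *reads* the positions $m-s$ and $m-2s$. An *evaluation* assigns bits $p_m$ so that
$$p_m=0\ \text{ at every zero},\qquad p_m=p_{m-s}+p_{m-2s}\ \text{ at every gate}.$$
It is determined by the inputs. When describing a program we list only its inputs and gates, and every other position that is read is a zero. The *length* is that of the smallest interval containing all positions.

**Lemma 4.** *For every dyadic program and every $p:\mathbb Z\to\mathbb F_2$, there is a quiet pattern $v$ with row $0$ equal to $p$ such that $v(m-s,-s)=0$ for every gate $m$ of scale $s$.*

*Proof.* Row $-1$ can be any sequence $\rho$, and row $-s$ is then $f_s\rho+f_{s-1}p$. The highest term of $f_s$ is $X^{s-1}$. So $v(m-s,-s)$ equals $\rho(m-1)$ plus terms that involve only $p$ and entries of $\rho$ with smaller index. Process the gates in increasing order of $m$, choosing $\rho(m-1)$ to make this value zero. ∎

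**Lemma 5.** *From $H$ one can construct in polynomial time a dyadic program of length $O(h\log h)$ with the following properties.*

1. *Its inputs are two bits $z_a^1,z_a^2$ for each vertex $a$.*
2. *Each edge $e=aa'$ has three gates $\alpha_e,\beta_e,\gamma_e$ of its own. The gate $\gamma_e$ reads $\alpha_e$ and $\beta_e$, and no gate reads $\gamma_e$.*
3. *In every evaluation, $p_{\alpha_e}=z_a^1+z_{a'}^1$ and $p_{\beta_e}=z_a^2+z_{a'}^2$.*

*Proof.* Let $W=2^d$ be the least power of two with $W\ge12h$. We use $O(W)$ *wires* and $O(d)$ *tracks*. Let $R=O(d)$ be a power of two exceeding every track number, and write $\langle\ell,t\rangle=R\ell+t$ for the position on wire $\ell$ and track $t$. A gate of scale at most $8$ will read earlier tracks of its own wire. A gate of scale $Rs$ at $\langle\ell,t\rangle$ reads $\langle\ell-s,t\rangle$ and $\langle\ell-2s,t\rangle$. The program stores its successive states in tracks $16,32,48,\dots$.

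*Copying.* Let *slot* $\sigma$ be wire $2\sigma$, for $0\le\sigma<W$. In track $16$, reserve a run of $3\deg(a)$ consecutive slots for each input $z=z_a^1$ or $z_a^2$. This takes $12h$ slots. The first slot of the run is a zero, the second is the input, and the others are gates of scale $2R$. The run evaluates to $0,z,z,0,z,z,\dots$, so it contains at least $\deg(a)$ copies of $z$. Regard the value in each of the $W$ slots as a token.

*Moving.* Let $J$ be a set of wires and $s$ a power of two. We implement the following *move*: the values on $J$ are simultaneously removed and added to the wires $s$ places to the right.

Suppose the current state is in track $t$. For each $\ell\in J$, let $r=\lfloor\ell/s\rfloor\bmod3$ and $\delta=2^r$. Create a gate of scale $\delta$ at $\langle\ell,t+\delta\rangle$, and a gate of scale $Rs$ at $\langle\ell+s,t+\delta\rangle$.

The first gate copies the value at $\langle\ell,t\rangle$, because tracks $t-1,t-2,t-4$ hold no inputs or gates. In track $t+\delta$, gates of the first kind occupy wires with $\lfloor\ell/s\rfloor\equiv r\pmod 3$, and gates of the second kind occupy wires with residue $r+1$. Thus no two gates collide, and $\langle\ell-s,t+\delta\rangle$ is a zero. So the second gate copies the first.

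The desired new value of a wire is now the sum of its values in tracks $t,t+1,t+2,t+4$. On every wire, place gates of scale $1$ in tracks $t+3,t+5,t+7,t+8$, and a gate of scale $8$ in track $t+16$. Writing $\xi_i$ for the value in track $t+i$, we get
$$\xi_3=\xi_1+\xi_2,\qquad \xi_5=\xi_3+\xi_4,\qquad \xi_6=0,\qquad \xi_8=\xi_7=\xi_5,\qquad \xi_{16}=\xi_0+\xi_8.$$
Hence track $t+16$ holds the new state. We can also move a set of tokens to the left, by moving all other tokens to the right and renumbering the wires.

*Routing.* Number the edges $0,\dots,h-1$. Choose a permutation of the slots that sends, for each edge $e=aa'$, copies of $z_a^1,z_a^2,z_{a'}^1,z_{a'}^2$ to the slots $4e,4e+1,4e+2,4e+3$, respectively. Decompose it into Beneš stages. A stage of index $k$ takes four moves.

1. Move the tokens that must go left one wire to the right, onto odd wires.
2. Move the tokens that must go right by $2^{k+1}$ wires.
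3. Move the tokens on odd wires left by $2^{k+1}$ wires.
4. Move these tokens left by one more wire.

No two tokens share a wire during these moves. There are $O(d)$ moves, and their step sizes sum to $O(W)$. Hence $O(W)$ wires and $O(d)$ tracks suffice, including the renumberings.

*Testing.* Make one last move, taking the slots $4e$ and $4e+1$ four wires to the right for every edge $e$. Let $t$ be the track of the resulting state. The two required sums are on wires $8e+4$ and $8e+6$. Define gates
$$\alpha_e=\langle8e+4,t+1\rangle,\qquad\beta_e=\langle8e+6,t+1\rangle,\qquad\gamma_e=\langle8e+8,t+1\rangle$$
of scales $1$, $1$ and $2R$. They have the stated properties, and the length is $O(WR)=O(h\log h)$. ∎

### 3.2 The encoding

**Theorem 6.** *From $H$ one can construct in polynomial time a power of two $L\ge4$ with $L=O(h\log h)$, and a partial pattern $(U,y)$ with $U\subseteq Q_L$, such that $d(U,y)\ge h$. Equality holds if and only if $H$ is 4-colorable.*

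*Proof.* Take the program of Lemma 5 and prescribe the following values:

- $y(m,0)=0$ for every zero $m$;
- $y(m-s,s)=y(m-s,-s)=0$ for every gate $m$ of scale $s$;
- $y(\alpha_e,0)=y(\beta_e,0)=y(\gamma_e,0)=1$ for every edge $e$.

These cells are distinct and lie in a square of side $O(h\log h)$. A translation does not change $d(U,y)$, so at the end we translate them into $Q_L$ for a suitable $L$.

For each edge $e$, its three cells in row $0$ and the two cells prescribed for the gate $\gamma_e$ form a cross. These $h$ crosses are disjoint, and $y$ sums to $1$ on each. By (1), every quiet pattern differs from $y$ on each of them. So $d(U,y)\ge h$.

Suppose that $v$ is quiet and $\operatorname{miss}(v)=h$. Then $v$ has exactly one mismatch in each of these crosses and none elsewhere. By (1), row $0$ satisfies the equations of all zeros and of all gates other than the $\gamma_e$. No gate reads a $\gamma_e$, so the values at $\alpha_e$ and $\beta_e$ are those of Lemma 5. They are not both zero, as that would give two mismatches in one cross. Hence $a\mapsto(z_a^1,z_a^2)$ is a proper 4-coloring.

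Conversely, evaluate the program on a proper coloring, and extend the evaluation to a quiet pattern $v$ by Lemma 4. At every gate, (1) gives $v(m-s,s)=v(m-s,-s)=0$. For every edge, the values at $\alpha_e,\beta_e,\gamma_e$ sum to zero and are not all zero, so exactly one of them is zero. Thus $\operatorname{miss}(v)=h$. ∎

## 4 Fewest presses on a grid

We now remove the blanks. The reflected copies of a cell in a larger grid will let us give that cell an integer weight. The number of copies is odd, so only odd weights are available, and a cell cannot simply be given weight zero. Instead, we give weights $+1$ and $-1$ to two cells whose values are forced to agree.

Throughout this section, we fix $(U,y)$ and $L$ from Theorem 6 and put $N=40L$. Walls and the folding map $\varphi$ refer to this $N$.

### 4.1 Guards and pairs

A cell is a *guard* if both its coordinates are even, or if it is congruent modulo $8$ to one of $(0,3)$, $(0,5)$, $(3,0)$, $(5,0)$.

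For each $p\in4\mathbb Z^2$, form the following six *pairs* of cells.

| Type | First pair | Second pair |
|---|---|---|
| I | $p\pm(0,1)$ | $p\pm(1,0)$ |
| II | $p+(2,0)\pm(0,3)$ | $p+(0,2)\pm(3,0)$ |
| III | $p+(2,2)\pm(3,3)$ | $p+(2,2)\pm(3,-3)$ |

Modulo $4$, these twelve cells represent each residue with an odd coordinate exactly once. So every cell $c$ with an odd coordinate has a unique partner $c^*$. The guards with an odd coordinate are paired with each other. Both the guards and the pairing are invariant under reflection in the walls.

**Lemma 7.** *Let $x$ be quiet and let $c$ have an odd coordinate. If $x$ vanishes on all guards within distance $10$ of $c$, then $x(c)=x(c^*)$.*

*Proof.* Let $p\in4\mathbb Z^2$ be within distance $5$ of $c$. We claim that
$$(Sx)(p)=(Tx)(p)=(STx)(p)=0.\tag{2}$$
Since $p$ is a guard and $S+T=1$, we have $(Sx)(p)=(Tx)(p)$.

If $p\equiv(0,4)\pmod8$, then $(Tx)(p)$ is a sum over two guards, so it vanishes. If $p\equiv(4,0)\pmod 8$, the same is true of $(Sx)(p)$. Otherwise, the four points $p\pm(4,0)$ and $p\pm(0,4)$ are of these two kinds. The same argument applies to them and uses only guards within distance $5$ of $p$. Equation (1) for the quiet pattern $Tx$ at scale $4$ then gives $(Tx)(p)=0$.

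Finally, $ST=T^2+T$ on quiet patterns, and $(T^2x)(p)$ is a sum over the guards $p\pm(0,2)$. This proves (2).

For a pair of type I, the sum $x(c)+x(c^*)$ is $(Tx)(p)$ or $(Sx)(p)$.

For type II, on quiet patterns we have
$$Y^3+Y^{-3}=T(T+1)^2=(X^2+X^{-2})T.$$
So the sum over the first pair is $(Tx)(p)+(Tx)(p+(4,0))$. The second pair is symmetric.

For type III, put $D=XY+X^{-1}Y^{-1}$ and $D'=XY^{-1}+X^{-1}Y$. Then $D+D'=ST$, and on quiet patterns $DD'=S^2+T^2=1$. Therefore
$$X^3Y^3+X^{-3}Y^{-3}=D^3+D=D^2(D+D')=(X^2Y^2+X^{-2}Y^{-2})ST.$$
So the sum over the first pair is $(STx)(p)+(STx)(p+(4,4))$. Exchanging $D$ and $D'$ shows that the sum over the second is $(STx)(p+(4,0))+(STx)(p+(0,4))$.

All the points of $4\mathbb Z^2$ in these expressions are within distance $5$ of both cells of the pair. The lemma follows from (2). ∎

Next we fold the pairing onto $[N-1]^2$. A wall cell with an odd coordinate is paired along its wall, so the partner of a cell off the walls is also off the walls. By reflection invariance,
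$$c\mapsto\bar c=\varphi(c^*)$$
is an involution on the non-guard cells of $[N-1]^2$. Every $x\in K_N$ has $x(\bar c)=x(c^*)$.

Call $c$ *self-paired* if $\bar c=c$. Suppose this happens, and consider a coordinate in which $c$ and $c^*$ differ. The difference is $\pm2$ or $\pm6$, which is not a multiple of $2N$, so the sum must be a multiple of $2N$. The midpoint therefore lies on a wall that the pair crosses, which excludes type III. Up to exchanging the coordinates, every self-paired cell has the form
$$(4i,4j\pm1)\quad\text{or}\quad(4i+2,4j\pm3),\qquad\text{with }4j\in\{0,N\}.\tag{3}$$

The next lemma shows that requiring the guards to vanish leaves room for the whole of $K_{5L}$. It uses a doubling of parity patterns, of the kind found in [15].

**Lemma 8.** *For every $v\in K_{5L}$ there is $x\in K_N$ that vanishes on all guards and all self-paired cells, and satisfies $x(8i-6,8j+3)=v(i,j)$ for all $i,j$.*

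*Proof.* For a pattern $v$, let $v^\uparrow$ have value $v(i,j)$ at $(2i,2j)$ and value zero elsewhere. Put $Fv=Pv^\uparrow$. Explicitly,
$$\begin{aligned}
Fv(2i,2j)&=v(i,j),& Fv(2i+1,2j)&=v(i,j)+v(i+1,j),\\
Fv(2i+1,2j+1)&=0,& Fv(2i,2j+1)&=v(i,j)+v(i,j+1).
\end{aligned}$$
We have $PFv=P^2v^\uparrow=(Pv)^\uparrow$. With the formulas above, this shows that $F$ maps $K_M$ into $K_{2M}$ for every $M$. The operators $S$ and $T$ preserve $K_M$. Hence
$$w=Fv\in K_{10L},\qquad w'=Fw\in K_{20L},\qquad x=STFw'\in K_N.$$

The value of $x$ at a cell is the sum of $Fw'$ over its four diagonal neighbors. So $x$ vanishes when both coordinates are even, and
$$x(2i,2j+1)=w'(i-1,j)+w'(i+1,j)+w'(i-1,j+1)+w'(i+1,j+1).$$
Substituting $w'=Fw$ gives
$$\begin{aligned}
x(4i,4j\pm1)&=w(i-1,j)+w(i+1,j),\\
x(4i+2,4j\pm3)&=w(i,j)+w(i+1,j).
\end{aligned}\tag{4}$$
The same formulas hold with the coordinates exchanged.

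If $i$ is even and $j$ is odd, the first line of (4) vanishes, because $w=Fv$ is zero when both coordinates are odd. This covers the remaining guards. If $4j\in\{0,N\}$, both lines vanish, because $w\in K_{10L}$ is zero on row $j$. This covers the cells in (3). Finally,
$$x(8i-6,8j+3)=w(2i-2,2j)+w(2i-1,2j)=v(i,j).\qquad∎$$

### 4.2 The reduction

For $u=(i,j)\in U$, let $c_u=(8i-6,8j+3)$. This is a cell of type II with partner $(8i-6,8j-3)$. Since $U\subseteq Q_L$, both cells lie in $[N-1]^2$. Different cells of $U$ give different pairs.

Choose a *leader* in every two-element set $\{c,\bar c\}$, making each $c_u$ a leader. Define odd weights $\mu$ on $[N-1]^2$ as follows:

- a guard has weight $441$, and a self-paired cell has weight $1$;
- the leader $c_u$ has weight $1+2(-1)^{y(u)}$, and every other leader has weight $1$;
- the partner $\bar c$ of each leader $c$ has weight $-1$.

For $x\in K_N$, let $\operatorname{cost}(x)=\sum_{c\in[N-1]^2}\mu(c)x(c)$, where the bits $x(c)$ are read as integers.

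**Theorem 9.** $\displaystyle\min_{x\in K_N}\operatorname{cost}(x)=2\bigl(d(U,y)-|y|\bigr)$.

*Proof.* Let $x\in K_N$. Let $g$ and $g'$ count the guards and the self-paired cells of $[N-1]^2$ at which $x=1$. The pattern $v(i,j)=x(8i-6,8j+3)$ is quiet, by (1) at scale $8$. Since $\sum_{u\in U}(-1)^{y(u)}v(u)=\operatorname{miss}(v)-|y|$, we have
$$\operatorname{cost}(x)=441g+g'+\sum_{c\text{ leader}}\bigl(x(c)-x(\bar c)\bigr)+2\bigl(\operatorname{miss}(v)-|y|\bigr).\tag{5}$$

Suppose a leader $c$ has $x(c)\ne x(\bar c)$. By Lemma 7, $x$ equals $1$ on some guard within distance $10$ of $c$. Folding it gives such a guard in $[N-1]^2$. Each guard is within distance $10$ of at most $21^2=441$ cells. So the sum over leaders in (5) is at least $-441g$, and
$$\operatorname{cost}(x)\ge2\bigl(d(U,y)-|y|\bigr).$$

For the other direction, Lemma 3 gives $v\in K_{5L}$ with $\operatorname{miss}(v)=d(U,y)$. Take $x$ from Lemma 8. Then $g=g'=0$, and by Lemma 7 every term of the sum over leaders vanishes. So equality holds. ∎

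The reduction is summarized in Figure 1. Its parameter $q\ge25$ is a power of five.

> **Reduce**$(H,q)$
> 1. Construct $(U,y)$ and $L$ by Theorem 6, and the weights $\mu$.
> 2. Set $N\gets40L$, $\ n\gets qN-1$, $\ \lambda\gets(q/25)^2$, and $x_0\gets0\in\mathbb F_2^{[n]^2}$.
> 3. For each $c\in[N-1]^2$, set $x_0$ to $1$ on exactly $(q^2-\lambda\mu(c))/2$ of the $q^2$ cells of $[n]^2$ that fold onto $c$.
> 4. Return $b=A_nx_0$ and $\theta=|x_0|+2\lambda(h-|y|)$.

*Figure 1: Constructing a state from a graph.*

Step 3 is well defined, because $\lambda\mu(c)$ is odd and $|\lambda\mu(c)|\le441q^2/625<q^2$.

**Theorem 10.** *The algorithm Reduce runs in time polynomial in $h$ and $q$. If $H$ is 4-colorable, then $\operatorname{opt}(b)=\theta$. Otherwise, $\operatorname{opt}(b)\ge\theta+2\lambda$.*

*Proof.* The running time follows from Theorem 6. The solutions of $b$ are the vectors $x_0+x$, where $x\in K_{qN}$ is restricted to $[n]^2$. Since $N=5\cdot8L$, Lemma 2 gives $K_{qN}=K_N$. So $x$ vanishes on the walls and takes the same value on all $q^2$ cells that fold onto a cell $c$.

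If $x(c)=0$, adding $x$ does not change these cells. If $x(c)=1$, it complements all of them, which changes their number of ones by $\lambda\mu(c)$. Therefore
$$|x_0+x|=|x_0|+\lambda\operatorname{cost}(x).$$
By Theorem 9,
$$\operatorname{opt}(b)=\theta+2\lambda\bigl(d(U,y)-h\bigr),$$
and Theorem 6 completes the proof. ∎

Taking $q=25$ yields the main theorem.

**Theorem 1 (Main).** *Given a state $b$ of the $n\times n$ grid and an integer $\theta$, deciding whether $\operatorname{opt}(b)\le\theta$ is NP-complete. This holds even if $n+1=1000\cdot2^s$ for an integer $s$ and one solution is supplied with the input. Under ETH, the problem cannot be solved in $2^{o(n/\log n)}$ time.*

*Proof.* A solution with at most $\theta$ presses is a certificate, so the problem is in NP. By Theorem 10, Reduce$(H,25)$ is a polynomial-time reduction from 4-coloring. It has $n+1=1000L$, and it provides the solution $x_0$. Since $n=O(h\log h)$, a $2^{o(n/\log n)}$ time algorithm would decide 4-colorability in $2^{o(h)}$ time. ∎

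Larger values of $q$ widen the gap.

**Corollary 11.** *For every fixed $\varepsilon>0$, it is NP-hard to approximate $\operatorname{opt}(b)$ for solvable states of $n\times n$ grids within an additive error $n^{2-\varepsilon}$.*

*Proof.* We may assume that $\varepsilon\le1$. Let $q$ be the least power of five with $q^\varepsilon\ge625N^2$. It is polynomial in $h$, and
$$n^{2-\varepsilon}<q^{2-\varepsilon}N^2\le q^2/625=\lambda.$$
An estimate with error less than $\lambda$ separates the two cases of Theorem 10. ∎

The core matrix of [22] is computed once for the grid and then solves every solvable state. Our last result rules out an analogous structure for optimal solutions, however long it takes to build.

**Corollary 12.** *Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, there is no family of data structures, one of size polynomial in $n$ for each $n\times n$ grid, with which $\operatorname{opt}(b)$ can be computed in polynomial time for every solvable state $b$.*

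*Proof.* On graphs with at most $h$ edges, Reduce$(H,25)$ uses only grids of side $O(h\log h)$. The structures for all these grids would form polynomial-size advice for 4-coloring. ∎

## References

1. V. E. Beneš. Optimal rearrangeable multistage connecting networks. *Bell System Technical Journal* 43:1641–1656, 1964.
2. A. Berman, F. Borer, and N. Hungerbühler. Lights Out on graphs. *Mathematische Semesterberichte* 68:237–255, 2021.
3. W. Boyles. Most clicks problem in Lights Out. arXiv:2201.03452, 2022.
4. H. Broersma and X. Li. On the complexity of dominating set problems related to the minimum all-ones problem. *Theoretical Computer Science* 385:60–70, 2007.
5. J. Bruck and M. Naor. The hardness of decoding linear codes with preprocessing. *IEEE Transactions on Information Theory* 36:381–385, 1990.
6. W. Y. C. Chen, X. Li, C. Wang, and X. Zhang. The minimum all-ones problem for trees. *SIAM Journal on Computing* 33:379–392, 2004.
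7. R. Curticapean, S. Döring, D. Neuen, and J. Wang. Can you link up with treewidth? In *STACS*, 2025.
8. M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.
9. R. Fleischer and J. Yu. A survey of the game "Lights Out!". In *Space-Efficient Data Structures, Streams, and Algorithms*, 176–198. Springer, 2013.
10. J. Goldwasser, W. Klostermeyer, and G. Trapp. Characterizing switch-setting problems. *Linear and Multilinear Algebra* 43:121–136, 1997.
11. M. Goshima and M. Yamagishi. Two remarks on torus lights out puzzle. *Advances and Applications in Discrete Mathematics* 4:115–126, 2009.
12. S. Gu, L. Wang, and A. Kubica. The color code, the surface code, and the transversal CNOT: NP-hardness of minimum-weight decoding. arXiv:2603.22064, 2026.
13. M. Hunziker, A. Machiavelo, and J. Park. Chebyshev polynomials over finite fields and reversibility of σ-automata on square grids. *Theoretical Computer Science* 320:465–483, 2004.
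14. R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63:512–530, 2001.
15. D. E. Knuth. *The Art of Computer Programming*, Volume 4A, Section 7.1.3, Exercises 190–194. Addison-Wesley, 2011.
16. T. Kokai, R. Saito, T. Suga, T. Suzuki, and Y. Tamura. Parameterized complexity of odd domination and its generalization. arXiv:2607.19134, 2026.
17. F. Ledrappier. Un champ markovien peut être d'entropie nulle et mélangeant. *Comptes Rendus de l'Académie des Sciences* 287:561–563, 1978.
18. Y. Lu and Y. Li. The minimum all-ones problem for graphs with small treewidth. In *COCOA*, 335–342, 2007.
19. K. Sutner. Additive automata on graphs. *Complex Systems* 2:649–661, 1988.
20. M. Walters and M. L. Turner. Minimum weight decoding in the colour code is NP-hard. arXiv:2603.04234, 2026.
21. C. Wang, C. Wang, G. Z. Gutin, and X. Zhang. Approximation algorithm of minimum all-ones problem for arbitrary graphs. arXiv:2404.16540, 2024.
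22. J. Wang, C. Xu, and S. Zhou. Solving systems of linear equations through zero forcing set and application to lights out. arXiv:2208.09731, 2022.
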